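# Safe Semi-Supervised Learning Beyond a Common Exponential Family: A Zero–One Law and the Size of the Gain

Claude

*Autonomous unpublished manuscript*

## Abstract

A semi-supervised estimate is safe if its log-likelihood on the full data-set is at least that of the supervised estimate, whatever the hidden labels are. Bertazzi proved that the maximum contrastive pessimistic likelihood (MCPL) estimate is almost surely a strict improvement when the features are continuous and all classes are modeled by one exponential family. We replace the last hypothesis by a condition on the number $r$ of directions in which the parameter can move without changing the class posteriors.

For smooth non-redundant models that are analytic in the features, exponential or not, $r\ge1$ makes a strict safe improvement possible almost surely, for all sample sizes and all feature densities. If $r=0$, then under classical regularity and constant-rank conditions, and with overlapping classes, the supervised estimate is the only safe one with probability tending to one.

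Under the same conditions we solve the minimax problem as the numbers $N$ and $M$ of labeled and unlabeled observations grow. With probability tending to one, the MCPL estimate has exactly the supervised posteriors. No safe estimate gains more to first order. For a correct model, $2N/M$ times the gain is asymptotically $\chi^2_r$. For exponential families we also find the limit law without overlap. The analysis extends to arbitrary patterns of missing components and disproves Bertazzi's conjecture on monotone Gaussian samples.

**Keywords:** semi-supervised learning, contrast, pessimism, exponential tilting, likelihood ratio, monotone sample.

## 1. Outline of the Paper

Unlabeled data can make a generative classifier worse. The MCPL approach of Loog [10] protects against this by maximizing the improvement in log-likelihood over the supervised estimate under the least favorable labeling. The supervised estimate is itself a candidate, so the worst-case gain is never negative. The difficult part is to decide when it is positive.

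The main result of Bertazzi [2, Theorem 4.5 and Corollary 4.11] shows that it is positive almost surely when all classes use the same exponential family. That result does not quantify the gain, and it does not decide what happens with different families or with non-exponential models. This leads to our first questions:

> *Which generative models admit a strict safe improvement? How large is it, and can any safe estimate gain more than the MCPL estimate?*

After a review of earlier work in Section 2, we address these questions in Section 3 for smooth models of fixed dimension. Theorem 3.6 gives strict improvement at every sample size and requires no concavity. Theorem 3.11 determines the large-sample gain under classical regularity conditions, for exponential families and for other models with overlapping classes and locally constant rank. Together they yield the necessary and sufficient condition in Corollary 3.13.

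Section 4 applies the results to discriminant analysis. For different exponential families, the condition is that their sufficient statistics share a non-constant linear combination. Gaussian mixtures satisfy the condition, while Student $t$ classes do not.

The missing data analysis of [2] raises one more question:

> *When several blocks of components are missing, does the MCPL estimate benefit from the partially observed blocks?*

Conjecture 6.6 of [2] asserts that it does for monotone Gaussian samples. In Section 5 we give an exact finite-sample criterion and a counterexample. Section 6 discusses the scope of the results.

## 2. Preliminaries on Safe Semi-Supervised Learning

### 2.1. Guarantees for Generative Models

Loog [10] proved non-degradation in general, and almost sure strict improvement for linear discriminant analysis (LDA). Bertazzi [2] extended strict improvement to a common minimal exponential family with an injective sufficient statistic, which includes quadratic discriminant analysis (QDA). The proof assumes continuous features and the existence of a likelihood maximizer for every soft labeling. For discrete features it gives strict improvement with positive probability.

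Kouw and Loog [8] proved an analogous theorem for LDA and QDA in domain adaptation. All three proofs combine a minimax theorem with a moment that does not depend on the labeling. Our Definition 3.2 is an infinitesimal version of the latter idea. Outside exponential families, Trapp et al. [14] applied the approach to sum-product networks, with a guarantee of non-degradation.

### 2.2. Limits of the Pessimistic Approach

Krijthe and Loog [9] showed that decreasing margin based losses admit no safe improvement. For strictly convex risks, they showed that improvement is possible exactly when no soft labeling reproduces the supervised solution. This criterion concerns one data-set at a time. Related improvement and maximin properties of Bregman projections are given in [12].

Mey and Loog [11] remark that generative models can gain because their likelihood involves the marginal distribution of the features. Moreover, in the small numerical examples of [2, Section 4.3], the MCPL estimate often reproduces the supervised posterior at the unlabeled points. Theorem 3.11 gives a precise form to both observations.

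## 3. Maximum Contrastive Pessimistic Likelihood Estimation with Smooth Models

We treat hidden labels and hidden components together, since the proofs are the same.

### 3.1. Formulation of the Method

A complete observation is $z=(x,y)\in\mathcal X\times\{1,\dots,K\}$. The model consists of strictly positive densities $p_\theta$, where $\theta$ ranges over an open set $\Theta\subset\mathbb R^m$. We assume that $\ell_\theta(z)=\log p_\theta(z)$ is twice continuously differentiable in $\theta$, and we write $s_\theta=\nabla_\theta\ell_\theta$ for the score.

The observations $z_1,\dots,z_N$ are complete and $z_{N+1},\dots,z_n$ are incomplete, where $n=N+M$. We consider two settings.

- **(L)** The label is hidden, and $\mathcal X$ is any measurable space.
- **(C)** We have $K=1$ and $\mathcal X=\mathbb R^D$. The set of hidden coordinates belongs to a fixed collection of *patterns*. Here $\ell_\theta(z)$ and $s_\theta(z)$ are assumed jointly continuous.

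Let $A_j$ be the set of completions of the $j$-th observation, so that $z_j\in A_j$. We write $z\sim z'$ if $z$ and $z'$ agree on the visible part of some pattern. In setting (L) this means that they have the same features. In setting (C), rational completions suffice in all infima below. Where measurability is in question, probabilities are outer probabilities.

The supervised estimate $\hat\theta\in\Theta$ satisfies $\sum_{i\le N}s_{\hat\theta}(z_i)=0$. With $\Delta_\theta=\ell_\theta-\ell_{\hat\theta}$, the true gain on the full data-set and the contrastive pessimistic likelihood are
$$
\Gamma(\theta)=\sum_{i\le n}\Delta_\theta(z_i),\qquad 
CPL(\theta)=\sum_{i\le N}\Delta_\theta(z_i)+\sum_{j>N}\inf_{z\in A_j}\Delta_\theta(z).
$$
Minimizing over soft labels or adversarial distributions, as in [2], gives the same function.

**Definition 3.1.** *An estimate $\theta$ is safe if $CPL(\theta)\ge0$. An MCPL estimate is a maximizer of $CPL$. We set*
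$$
G=\sup_\theta CPL(\theta),\qquad G_{\rm safe}=\sup_{\theta\ \rm safe}\Gamma(\theta),\qquad G_{\rm or}=\sup_\theta\Gamma(\theta).
$$

We have $0\le G\le G_{\rm safe}\le G_{\rm or}$. When $G>0$, an estimate computed from the observed data strictly improves on $\hat\theta$ for every completion, and every MCPL estimate does so. The quantity $G_{\rm safe}$ bounds the true gain of every safe procedure, and $G_{\rm or}$ is the gain of the oracle that sees the full data-set.

**Definition 3.2.** *The space of visible directions at $\theta$ is*
$$
V_\theta=\{w\in\mathbb R^m:\ \langle w,s_\theta(z)-s_\theta(z')\rangle=0\text{ whenever }z\sim z'\}.
$$
*The visible dimension is $r=\min_\theta\dim V_\theta$, and $\theta$ is generic if $\dim V_\theta=r$. The fibre of the supervised estimate is*
$$
\mathcal F=\{\theta:\ \Delta_\theta(z)=\Delta_\theta(z')\text{ whenever }z\sim z'\}.
$$

On $\mathcal F$ we have $CPL=\Gamma$. In setting (L), the fibre consists of the models with the same posteriors as $\hat\theta$. Likewise, $V_\theta$ consists of the directions in which the derivative of $p_\theta(y|x)$ vanishes identically.

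### 3.2. Robustness of the MCPL Solution

By an *exponential family* we mean a minimal family
$$
p_\theta(z)=c(z)\exp(\langle\theta,T(z)\rangle-F(\theta)),
$$
where $\Theta$ is the interior of the natural parameter space $\mathcal N$. This includes LDA and QDA. It also includes classifiers with free priors and a different exponential family, on a common support, for each class. Since $s_\theta(z)-s_\theta(z')=T(z)-T(z')$, every parameter is generic.

We first show that the attainment hypothesis [2, Assumption 4.4] need not be imposed.

**Proposition 3.3.** *Let the model be an exponential family, and let each $T(z_j)$ lie in the closed convex support of $T$. Then $CPL$ has a unique maximizer on $\mathcal N$, and this maximizer is safe.*

*Proof.* Extend $CPL$ by $-\infty$ outside $\mathcal N$. It is an infimum of affine functions minus $nF$. The function $F$ is lower semicontinuous and strictly convex [3, Theorem 1.13]. Hence $CPL$ is upper semicontinuous, and strictly concave where it is finite. Since $CPL(\hat\theta)=0$, it suffices to show that the closed convex set $\{CPL\ge0\}$ is bounded.

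Otherwise this set contains a ray $\hat\theta+uw$, $u\ge0$, with $w\neq0$. Let $\tau\le\infty$ be the essential supremum of $\langle w,T\rangle$. Then $(F(\hat\theta+uw)-F(\hat\theta))/u\to\tau$. By stationarity and minimality,
$$
\sum_{i\le N}\langle w,T(z_i)\rangle=N\,\mathbb E_{\hat\theta}\langle w,T\rangle<N\tau,
$$
while $\langle w,T(z_j)\rangle\le\tau$ for $j>N$. Thus $\Gamma\to-\infty$ along the ray, which contradicts $CPL\le\Gamma$. □

### 3.3. Conditions for Strict Performance Improvement

Near a generic point, the visible directions can be used as coordinates. This is a form of the constant rank theorem.

**Lemma 3.4.** *Around a generic point there are $C^2$ coordinates $(a,b)\in\mathbb R^r\times\mathbb R^{m-r}$, ranging over a ball, with the following properties. Each difference $\ell_\theta(z)-\ell_\theta(z')$ with $z\sim z'$ depends only on $b$, and $V_\theta=\mathbb R^r\times\{0\}$. For an exponential family the coordinates are affine.*

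*Proof.* Choose $m-r$ pairs $u_i\sim u_i'$ whose score differences form a basis of $V_\theta^\perp$ at the given point. Put $b_i=\ell_\theta(u_i)-\ell_\theta(u_i')$. By the inverse function theorem, we can complete $b$ to a coordinate system with $r$ linear functions $a$.

At nearby points the vectors $\nabla b_i$ remain independent. They lie in $V_\theta^\perp$, whose dimension is at most $m-r$, so they span it. Every difference $\ell_\theta(z)-\ell_\theta(z')$ with $z\sim z'$ therefore has zero derivative in $a$. □

For continuous data we use the following assumption, which concerns only the model.

**Assumption 3.5.** *The set $\mathcal X\subset\mathbb R^D$ is open and connected, and the model has Lebesgue densities. Each $s_\theta(x,y)$ is real analytic in $x$. For every $\theta$ and every $w\ne0$, the function $\langle w,s_\theta\rangle$ is not constant.*

**Theorem 3.6.** *Fix the complete observations and $\hat\theta$. In setting (C), assume that $\hat\theta$ is generic. Let $h(z)$ be the orthogonal projection of $s_{\hat\theta}(z)$ onto $V_{\hat\theta}$.*

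*i. If $\sum_{j>N}h(z_j)\ne0$, then $G>0$.*

*ii. Let $z_{N+1},\dots,z_n$ be independent copies of an arbitrary $Z$. If $h(Z)$ has no atoms, then $G>0$ almost surely for every $M\ge1$. If $h(Z)$ is merely not almost surely constant, then $\mathbb P(G=0)=O(M^{-1/2})$.*

*iii. If Assumption 3.5 holds, $r\ge1$, and the features of $Z$ have a Lebesgue density, then $h(Z)$ has no atoms.*

*Proof.* (i) Put $w=\sum_{j>N}h(z_j)\in V_{\hat\theta}$. The function $h$ is constant on each $A_j$, so $w$ is observed.

In setting (L), fix completions $z_j'\in A_j$. Along $\hat\theta+uw$, the gain for these completions has derivative at $u=0$ equal to
$$
\sum_{i\le N}\langle w,s_{\hat\theta}(z_i)\rangle+\sum_{j>N}\langle w,s_{\hat\theta}(z_j')\rangle=|w|^2>0.
$$
There are finitely many labelings, so $CPL(\hat\theta+uw)>0$ for small $u>0$.

In setting (C), Lemma 3.4 provides a curve in $\mathcal F$ through $\hat\theta$ with velocity $w$. Along this curve $CPL=\Gamma$, and the derivative at $\hat\theta$ is again $|w|^2$.

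(ii) For the first claim, condition on all observations but the last. For the second, apply the Kolmogorov–Rogozin inequality [13] to a non-degenerate coordinate of $h$. It implies that the largest atom of a sum of $M$ i.i.d. non-degenerate real random variables is $O(M^{-1/2})$.

(iii) Take $0\ne w\in V_{\hat\theta}$. Then $\langle w,h\rangle=\langle w,s_{\hat\theta}\rangle$ is a non-constant analytic function of $x$ alone. Its level sets have Lebesgue measure zero. □

**Observation 3.7.** Suppose that all classes use one exponential family with statistic $t$. Shifting every class parameter by the same vector, with a suitable adjustment of the priors, is a visible direction. Hence $h(z)$ determines $t(x)$. Proposition 3.3 and Theorem 3.6 therefore contain [2, Corollary 4.11]. For discrete data, they replace the positive probability of improvement in [2, Theorem 4.12] by probability $1-O(M^{-1/2})$.

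### 3.4. Solving the Minimax Problem

We now turn to the size of the gain. The next assumption collects the classical conditions for maximum likelihood estimation in a possibly misspecified model.

**Assumption 3.8.** *The $z_i$ are i.i.d. with law $P$. In setting (C), the patterns are i.i.d. and independent of the data, and each has positive probability. The estimate $\hat\theta$ maximizes the supervised likelihood. There is $\theta^*\in\Theta$ such that:*

*i. $\mathbb E s_{\theta^*}=0$, the matrices $J=\mathbb E\,s_{\theta^*}s_{\theta^*}^T$ and $H=-\mathbb E\nabla^2\ell_{\theta^*}$ are finite and positive definite, and $\|\nabla^2\ell_\theta\|$ has an integrable upper bound for $\theta$ near $\theta^*$;*

*ii. for every neighborhood $U$ of $\theta^*$ there is $c_U>0$ such that, with probability tending to one, $\sup_{\theta\notin U}\sum_{i\le n}(\ell_\theta-\ell_{\theta^*})(z_i)\le-c_Un$.*

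For an exponential family, it suffices that $T$ has a finite non-singular covariance under $P$ and that $\mathbb ET=\nabla F(\theta^*)$ for some $\theta^*\in\Theta$. Condition (ii) then follows from the law of large numbers and strict concavity.

Let $Z\sim P$ be an incomplete observation and let $A$ be its set of completions. Define
$$
\mathcal W=\big\{w:\ \text{almost surely, }\langle w,s_{\theta^*}(Z)-s_{\theta^*}(z)\rangle\le0\text{ for all }z\in A\big\}.
$$
These are the directions in which the true completion is already the least favorable one. The set $\mathcal W$ is a closed convex cone containing $V_{\theta^*}$. It is strictly larger, for instance, in two-class LDA when a hyperplane separates the classes. Overlap rules this out.

**Lemma 3.9.** *Suppose that $\mathcal X\subset\mathbb R^D$ is open, $s_{\theta^*}$ is continuous in $x$, and $P$ has full support in $\mathcal X\times\{1,\dots,K\}$. Then $\mathcal W=V_{\theta^*}$.*

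*Proof.* Let $w\in\mathcal W$ and $g=\langle w,s_{\theta^*}\rangle$. Suppose that $z$ and $z'$ agree on the visible part of a pattern. Under this pattern, $P$-almost every point minimizes $g$ among its completions. Such points are dense, so we can choose a sequence of them with $u_k\to z$. Let $u_k'$ have the visible part of $u_k$ and the hidden part of $z'$. Then $g(u_k)\le g(u_k')$, and hence $g(z)\le g(z')$. Exchanging $z$ and $z'$ gives equality. □

The central quantity in our analysis is the cost of pessimism,
$$
R(\theta)=\Gamma(\theta)-CPL(\theta)=\sum_{j>N}\sup_{z\in A_j}\big(\Delta_\theta(z_j)-\Delta_\theta(z)\big).
$$
Each summand is non-negative. Away from $\mathcal W$, the cost grows at least linearly.

**Lemma 3.10.** *Let Assumption 3.8 hold, and let $\mathcal E$ be a compact set of unit vectors disjoint from $\mathcal W$. There are $c,C,\varepsilon>0$ such that, outside an event of probability at most $Ce^{-cM}$,*
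$$
R(\theta)\ge cM|\theta-\hat\theta|
$$
*whenever $\theta$ and $\hat\theta$ are within $\varepsilon$ of $\theta^*$ and the direction of $\theta-\hat\theta$ lies in $\mathcal E$.*

*Proof.* Fix $w\in\mathcal E$. For a large integer $k$, let $E_{w,k}$ be the event that some $z\in A$ satisfies
$$
\langle w',s_\vartheta(Z)-s_\vartheta(z)\rangle\ge1/k\quad\text{whenever }|w'-w|<1/k\text{ and }|\vartheta-\theta^*|<1/k.
$$
Since $w\notin\mathcal W$ and the score is continuous in the parameter, this event has positive probability for some $k=k(w)$.

Cover $\mathcal E$ by finitely many balls with centers $w$ and radii $1/k(w)$, and let $\varepsilon$ be the smallest radius. By Hoeffding's inequality, each of the corresponding events occurs for a fixed positive fraction of the incomplete observations, except with probability exponentially small in $M$.

Given $\theta$, choose a ball that contains the direction of $\theta-\hat\theta$. Integrating along the segment from $\hat\theta$ to $\theta$ shows that each observation in the corresponding event contributes at least $\varepsilon|\theta-\hat\theta|$ to $R(\theta)$. □

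We can now state the main result. Its limit law has the form found by Chernoff [4] for likelihood ratios over cones. The proof of part (iii) treats $R$ as an exact penalty, much as in sparsity proofs for penalized likelihood [6].

**Theorem 3.11.** *Let Assumption 3.8 hold, and let $N,M\to\infty$ at arbitrary relative rates. Suppose that at least one of the following holds:*

*(a) $\theta^*$ is generic and $\mathcal W=V_{\theta^*}$;*

*(b) the model is an exponential family.*

*Let $\xi$ be centered Gaussian with covariance $J$, and put $\Phi(\xi)=\max_{w\in\mathcal W}\big(2\langle w,\xi\rangle-w^THw\big)$.*

*i. In distribution,*
$$
\frac{2N}{M}\,\big(G,\ G_{\rm safe},\ G_{\rm or}\big)\ \longrightarrow\ \big(\Phi(\xi),\ \Phi(\xi),\ \xi^TH^{-1}\xi\big).
$$

*ii. $\mathbb P(G>0)\to\mathbb P(\Phi(\xi)>0)$.*

*iii. In case (a), the following statements hold with probability tending to one. The MCPL estimate exists, is unique, and equals the maximizer of $\Gamma$ on $\mathcal F$. Every safe estimate is within distance $CG/M=O_P(1/N)$ of $\mathcal F$, where $C$ is a constant. If $r=0$, then $\hat\theta$ is the only safe estimate.*

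*iv. If both (a) and (b) hold and $\mathbb E e^{u|T|}<\infty$ for some $u>0$, then the exceptional probability in (iii) is at most $C'e^{-c'\min(N,M)}$ for constants $C',c'>0$.*

*Proof.* In case (a) we use the coordinates of Lemma 3.4 near $\theta^*$. Since $\mathbb Es_{\theta^*}=0$, a $C^2$ change of coordinates preserves Assumption 3.8 and the stated limit laws.

*Step 1: the gradient.* By Assumption 3.8(ii), $\hat\theta$ exists with probability tending to one and is consistent. By the law of large numbers and dominated convergence, the average Hessian over either subsample is $-H+o_P(1)$, uniformly on shrinking neighborhoods of $\theta^*$. Taylor expansion gives
$$
\hat\theta-\theta^*=H^{-1}\frac1N\sum_{i\le N}s_{\theta^*}(z_i)+o_P(N^{-1/2}).
$$
Consequently $S=\nabla\Gamma(\hat\theta)=\sum_{j>N}s_{\hat\theta}(z_j)$ satisfies
$$
S=\sum_{j>N}s_{\theta^*}(z_j)-\frac MN\sum_{i\le N}s_{\theta^*}(z_i)+o_P(M/\sqrt N).
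$$
Put $\sigma^2=M+M^2/N=Mn/N$ and $\zeta=S/\sigma$. The two sums are independent, so $\zeta\to\xi$ in distribution. Since $\sigma^2/M^2=1/M+1/N$, we also have $|S|=o_P(M)$.

*Step 2: localization.* Fix $0<\kappa<\kappa'$ with $\kappa I\prec H\prec\kappa'I$. Let $U$ be the open ball of radius $\varepsilon$ around $\theta^*$. For every sufficiently small $\varepsilon$ and every $0<\gamma<\kappa\varepsilon/4$, the following conditions hold with probability tending to one:
$$
\begin{gathered}
|\hat\theta-\theta^*|<\varepsilon/2,\qquad |S|\le\gamma M,\\
n\kappa I\preceq-\nabla^2\Gamma\preceq n\kappa'I\ \text{ on }U,\qquad \Gamma<0\ \text{ outside }U.
\end{gathered}\tag{3.1}
$$
The last condition follows from Assumption 3.8(ii), because $\sum_{i\le n}(\ell_{\hat\theta}-\ell_{\theta^*})(z_i)=o_P(n)$.

On the event (3.1), for $\theta\in U$,
$$
\Gamma(\theta)\le\langle S,\theta-\hat\theta\rangle-\tfrac12n\kappa|\theta-\hat\theta|^2.\tag{3.2}
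$$
Hence $\{\Gamma\ge0\}$, and in particular every safe estimate, lies in the closed ball $B\subset U$ with center $\hat\theta$ and radius $2|S|/(n\kappa)$. On $B$ we have
$$
|\nabla\Gamma|\le C_1|S|,\qquad C_1=1+2\kappa'/\kappa.\tag{3.3}
$$
The ball $B$ shrinks to $\theta^*$ in probability. Writing $\theta=\hat\theta+\sigma w/n$, we obtain
$$
\frac{2N}{M}\,\Gamma(\theta)=2\langle w,\zeta\rangle-w^THw+o_P(1),\tag{3.4}
$$
uniformly for $|w|\le2|\zeta|/\kappa$, that is, on $B$. The maximizers of this quadratic over $\mathbb R^m$ and over $\mathcal W$ both lie in that range. In particular, $(2N/M)G_{\rm or}=\zeta^TH^{-1}\zeta+o_P(1)$.

*Step 3: the upper bound.* Fix $0<\rho<1$, and apply Lemma 3.10 to the unit vectors at distance at least $\rho$ from $\mathcal W$. By (3.2), a safe $\theta$ satisfies
$$
R(\theta)\le\Gamma(\theta)\le|S|\,|\theta-\hat\theta|.
$$
Since $|S|=o_P(M)$, with probability tending to one every safe $\theta=\hat\theta+\sigma w/n$ satisfies
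$$
\operatorname{dist}(w,\mathcal W)\le\rho|w|.\tag{3.5}
$$
Here $|w|\le 2|\zeta|/\kappa=O_P(1)$ and $\rho$ is arbitrary. Thus (3.4) gives $(2N/M)G_{\rm safe}\le\Phi(\zeta)+o_P(1)$.

*Step 4: the lower bound.* We claim that $R$ vanishes on $B\cap(\hat\theta+\mathcal W)$. In case (a), this set lies in $\mathcal F$ by Lemma 3.4. In case (b),
$$
R(\hat\theta+w)=\sum_{j>N}\sup_{z\in A_j}\langle w,T(z_j)-T(z)\rangle.
$$
Almost surely, the right-hand side vanishes on a countable dense subset of $\mathcal W$. Each inequality $\langle w,T(z_j)-T(z)\rangle\le0$ is preserved under limits, so it vanishes on all of $\mathcal W$.

By (3.4), $(2N/M)G\ge\Phi(\zeta)-o_P(1)$. Since $G\le G_{\rm safe}$ and $\Phi$ is continuous, (i) follows.

*Step 5: the probability of improvement.* Part (i) gives $\liminf\mathbb P(G>0)\ge\mathbb P(\Phi(\xi)>0)$. If $\mathcal W=\{0\}$, then (3.5) shows that $\mathbb P(G>0)\to0$, as required. Otherwise, put
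$$
\psi(\zeta)=\max\{\langle w,\zeta\rangle:\ w\in\mathcal W,\ |w|=1\}.
$$
Suppose that $G>0$. By (3.2) and (3.5), some unit vector $e$ has $\langle e,\zeta\rangle>0$ and lies within $2\rho$ of a unit vector of $\mathcal W$. Hence $\psi(\zeta)\ge-2\rho|\zeta|$. Letting $N,M\to\infty$ and then $\rho\to0$ gives
$$
\limsup\mathbb P(G>0)\le\mathbb P(\psi(\xi)\ge0).
$$
The set $\{\psi=0\}$ lies in the boundary of the convex set $\{\psi\le0\}$, so it has Lebesgue measure zero. Since $\psi>0$ exactly when $\Phi>0$, (ii) follows.

*Step 6: the exact solution.* In case (a), write $\hat\theta=(\hat a,\hat b)$. Apply Lemma 3.10 to the unit vectors of the form $(0,\beta)$. In (3.1), take $\varepsilon$ no larger than in that lemma and take $\gamma\le c/(2C_1)$.

For $(a,b)\in B$, the points $(\hat a,b)$ and $(a,\hat b)$ also lie in $B$. The function $R$ depends only on $b$, so
$$
R(a,b)=R(\hat a,b)\ge cM|b-\hat b|.
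$$
By (3.3), $\Gamma(a,b)\le\Gamma(a,\hat b)+\tfrac c2M|b-\hat b|$. Subtracting, and using $R(a,\hat b)=0$, we get
$$
CPL(a,b)\le CPL(a,\hat b)-\tfrac c2M|b-\hat b|.\tag{3.6}
$$
On the compact slice $B\cap\{b=\hat b\}$, the function $CPL=\Gamma$ is continuous and strictly concave. By (3.6), its unique maximizer there is the unique global maximizer of $CPL$. This point belongs to $\mathcal F$, so it also maximizes $\Gamma$ on $\mathcal F$.

For a safe point, (3.6) gives $|b-\hat b|\le2G/(cM)$. If $r=0$, the slice is $\{\hat\theta\}$, and (3.6) excludes every other point. This proves (iii).

*Step 7: the exponential bound.* Let $\bar T_N$ and $\bar T_M$ be the averages of $T$ over the two subsamples. In an exponential family,
$$
\nabla F(\hat\theta)=\bar T_N,\qquad S=M(\bar T_M-\bar T_N),\qquad-\nabla^2\Gamma=n\nabla^2F.
$$
The coordinates $(a,b)$ are affine. By concavity, the last condition in (3.1) follows from the others. Hence (3.1) holds as soon as $\bar T_N$ and $\bar T_M$ are within a fixed small distance of $\mathbb ET$. The Chernoff bound and Lemma 3.10 give (iv). □

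**Observation 3.12.** For an exponential family the solution is explicit. Let $w_1,\dots,w_r$ be a basis of $V_\theta$, and put $t=(\langle w_i,T\rangle)_{i\le r}$. The average $\bar t$ over all $n$ observations is observed. The fibre consists of the exponential tilts
$$
p_{\hat\theta}(z)\,e^{\langle\lambda,t(z)\rangle-\Lambda(\lambda)},\qquad\Lambda(\lambda)=\log\mathbb E_{\hat\theta}\,e^{\langle\lambda,t\rangle}.
$$
Thus $G\ge n\sup_\lambda(\langle\lambda,\bar t\rangle-\Lambda(\lambda))$ for every sample, with equality on the event of Theorem 3.11(iii). On that event, the minimax problem reduces to a concave maximization in $r$ variables.

### 3.5. A Zero–One Law

Theorems 3.6 and 3.11 together characterize the models for which the conclusion of [2, Corollary 4.11] holds.

**Corollary 3.13.** *Consider setting (L), or an exponential family in setting (C), and let Assumption 3.5 hold. Suppose that at least one $P$ with a positive density satisfies Assumption 3.8 at a generic $\theta^*$. For an exponential family this is automatic. Then the following are equivalent:*

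*i. $r\ge1$;*

*ii. for every supervised estimate, every $M\ge1$ and every density generating the incomplete observations, $G>0$ almost surely.*

*If $r=0$, then under every such $P$ the supervised estimate is the only safe estimate with probability tending to one as $N,M\to\infty$.*

*Proof.* Theorem 3.6 shows that (i) implies (ii). If $r=0$, Lemma 3.9 and Theorem 3.11(iii) give the last assertion, which rules out (ii). For an exponential family, any member of the model can serve as $P$. □

The same integer determines how much is gained.

**Corollary 3.14.** *In case (a) of Theorem 3.11, suppose that $J=H$, as for a correctly specified regular model. Then $(2N/M)G\to\chi^2_r$ in distribution. If $0<r<m$, both $G/G_{\rm or}$ and $G_{\rm safe}/G_{\rm or}$ converge to the $\mathrm{Beta}(r/2,(m-r)/2)$ distribution, whose mean is $r/m$.*

*Proof.* The vector $H^{-1/2}\xi$ is standard Gaussian. The variable $\Phi(\xi)$ is the squared norm of its projection onto the $r$-dimensional space $H^{1/2}V_{\theta^*}$. The complementary projection is independent of it. □

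## 4. MCPL for Discriminant Analysis

We now compute $r$ for common classifiers. Throughout this section we work in setting (L) with $K\ge2$.

### 4.1. Classes with Separate Parameters

Let $p_\theta(x,k)=\pi_kf_k(x|\eta_k)$, with free positive priors and separate parameters $\eta_k\in\mathbb R^{d_k}$. Let $\mathcal S_k(\eta)$ be the space of functions of $x$ spanned by $1$ and the components of $\nabla_\eta\log f_k(x|\eta)$. We assume that no parameter is redundant, that is, $\dim\mathcal S_k(\eta)=d_k+1$.

**Lemma 4.1.** *We have $\dim V_\theta=\dim\bigcap_k\mathcal S_k(\eta_k)-1$.*

*Proof.* A direction consists of vectors $v_k\in\mathbb R^{d_k}$ and derivatives $c_k$ of $\log\pi_k$, subject to $\sum_k\pi_kc_k=0$. It is visible when the function $c_k+\langle v_k,\nabla\log f_k\rangle$ is the same for all $k$. Every element of the intersection has a unique representation of this form for each $k$. The constraint on the $c_k$ removes exactly one dimension, since the function $1$ violates it. □

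**Theorem 4.2.** *i. If class $k$ uses a minimal exponential family with statistic $t_k$, then*
$$
r=\dim\bigcap_k\operatorname{span}(1,t_k)-1.
$$

*Suppose instead that all classes use the same smooth family $f(x|\eta)$, with $\eta$ in a connected open subset of $\mathbb R^d$.*

*ii. We have $r\le d$. Equality holds if and only if the family is contained in an exponential family of order $d$.*

*iii. Let $K>d$. Then $r\ge1$ if and only if the family is locally closed under an exponential tilt. This means that, for some non-constant function $t$, every $\eta$ lies on a $C^1$ curve $\eta(\lambda)$ with $\eta(0)=\eta$ and $f(\cdot|\eta(\lambda))\propto f(\cdot|\eta)e^{\lambda t}$.*

*Proof.* (i) Here $\mathcal S_k(\eta)=\operatorname{span}(1,t_k)$ for every $\eta$.

(ii) By Lemma 4.1, $r\le d$, with equality exactly when all the spaces $\mathcal S(\eta)$ coincide. Suppose that they all equal $\operatorname{span}(1,t)$, where $t$ has $d$ components. Integrating the score along a path from a fixed $\eta_0$ gives
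$$
\log f(\cdot|\eta)-\log f(\cdot|\eta_0)\in\operatorname{span}(1,t),
$$
which is the exponential form. Conversely, differentiating this relation gives $\mathcal S(\eta)\subset\operatorname{span}(1,t)$, and the dimensions force equality.

(iii) Put $\mathcal S_\infty=\bigcap_\eta\mathcal S(\eta)$. If a finite intersection is larger than $\mathcal S_\infty$, a suitable further parameter lowers its dimension. Hence
$$
\dim\mathcal S_\infty\le r+1\le\max(\dim\mathcal S_\infty,\ d+2-K).
$$
For $K>d$, it follows that $r\ge1$ exactly when $\mathcal S_\infty$ contains a non-constant function $t$.

Given such a function, write $t=c(\eta)+\langle v(\eta),\nabla\log f(\cdot|\eta)\rangle$. Locally, the coefficients solve a non-singular linear system obtained by evaluation at $d+1$ points, so they are $C^1$. Along a solution of $\eta'=v(\eta)$ we have $\frac{d}{d\lambda}\log f=t-c(\eta(\lambda))$. Integration gives the tilt. Conversely, differentiating the tilt at $\lambda=0$ shows that $t\in\mathcal S(\eta)$ for every $\eta$. □

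Among classifiers that use one family of dimension $d$ for all classes, those studied in [2] therefore have the largest visible dimension. Even for them, the fraction in Corollary 3.14 is $r/m=d/(Kd+K-1)<1/K$.

**Example 4.3.** Put $q=D(D+3)/2$.

| Model | $r$ | $m$ |
|---|---|---|
| LDA | $q$ | $q+(K-1)(D+1)$ |
| QDA | $q$ | $Kq+K-1$ |
| One gamma and one log-normal class | $1$ | $5$ |
| One exponential and one log-normal class | $0$ | $4$ |
| Student $t$ classes, known degrees of freedom | $0$ | $Kq+K-1$ |

In LDA and QDA, the label-free scores are the centered polynomials in $x$ of degree at most two. The next two rows follow from Theorem 4.2(i), since the gamma and log-normal families share the statistic $\log x$.

For a Student $t$ class with $\nu$ degrees of freedom and free location and scatter, every element of $\mathcal S(\eta)$ is a polynomial of degree at most two divided by $\nu+(x-\mu)^T\Sigma^{-1}(x-\mu)$. This denominator has no real zero, so it is irreducible over $\mathbb R$. Different locations give non-proportional denominators, and their two spaces then share only the constants.

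Finally, the bound $K>d$ in Theorem 4.2(iii) is sharp. Take Gaussian classes in $\mathbb R^{d+1}$ with identity covariance and means on an open unit hemisphere. Then $\mathcal S(\mu)=\{c+\langle v,x\rangle:v\perp\mu\}$, so $r=\max(d+1-K,0)$. For $K=d$ we have $r=1$, although $\mathcal S_\infty$ contains only the constants.

### 4.2. An Explicit Bound for Gaussian Mixtures

Gaussian mixtures are not exponential families, and their likelihood may be unbounded. Nevertheless, they admit a quantitative guarantee at every sample size. The next result covers mixture discriminant analysis [7], with LDA and QDA as special cases.

Let $\bar x_N,\Sigma_N$ be the empirical mean and covariance of the labeled features, and let $\bar x_n,\Sigma_n$ be those of all the features. The covariances are normalized by $N$ and $n$. Put $\delta=\bar x_n-\bar x_N$.

**Proposition 4.4.** *Let each class be a finite Gaussian mixture with free weights and means, and with covariance matrices that are unrestricted or all equal. For every stationary point $\hat\theta$ of the supervised likelihood and every unlabeled sample,*
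$$
G\ \ge\ \frac n2\,\delta^T\Xi^{-1}\delta,\qquad\Xi=\tfrac13\Sigma_n+\tfrac23(\Sigma_N+\delta\delta^T).
$$
*If $N>D$ and the features are i.i.d. with any Lebesgue density, the right-hand side has expectation at least $3DM/(6N+4M)$.*

*Proof.* Let $g$ be a polynomial of degree at most two that is concave or has small coefficients. Multiplying $p_{\hat\theta}$ by $e^{g(x)}$ and normalizing gives another member of the model, which depends smoothly on $g$. Indeed, the same matrix is added to every precision matrix, and the means and weights change accordingly. The new member lies in $\mathcal F$. Stationarity along these tilts shows that $x$ has mean $\bar x_N$ and covariance $\Sigma_N$ under $p_{\hat\theta}$. In particular, $\Xi\succ0$.

We use Delyon's inequality $e^{u-u^2/6}\le1+u+u^2/3$, valid for all real $u$ [5]. It holds because $\log(1+u+u^2/3)-u+u^2/6$ vanishes at zero and has derivative $u^3/(9+9u+3u^2)$.

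Take $u=\langle\lambda,x-\bar x_n\rangle$ and $g=u-u^2/6$. The corresponding tilt satisfies
$$
\frac{CPL}{n}=-\tfrac16\lambda^T\Sigma_n\lambda-\log\mathbb E_{\hat\theta}\,e^{g}
\ge-\tfrac16\lambda^T\Sigma_n\lambda-\mathbb E_{\hat\theta}\big(u+\tfrac13u^2\big)
=\langle\lambda,\delta\rangle-\tfrac12\lambda^T\Xi\lambda.
$$
The choice $\lambda=\Xi^{-1}\delta$ proves the bound.

For the expectation, $N(\Sigma_N+\delta\delta^T)\preceq n\Sigma_n$ gives $\Xi\preceq\frac{3N+2M}{3N}\Sigma_n$. Given the unordered features, the labeled ones are a uniform sample without replacement. Thus $\delta\delta^T$ has conditional mean $\frac{M}{N(n-1)}\Sigma_n$, and $\mathbb E\,\delta^T\Sigma_n^{-1}\delta=\frac{DM}{N(n-1)}$. Combining these two facts gives the claim. □

## 5. MCPL for Missing Data Problems

We now consider setting (C) with the full Gaussian model. We assume that the complete observations have a non-singular sample covariance.

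### 5.1. Arbitrary Structures of the Missingness

Let $d_*$ be the number of coordinates that are visible in every pattern. A polynomial is constant on all sets of completions exactly when it depends only on these coordinates. Hence $r=d_*(d_*+3)/2$.

The fibre consists of the Gaussians that have the complete-case conditional distribution of the other coordinates given these $d_*$. The maximizer of $\Gamma$ on it fits the marginal of the $d_*$ coordinates to all $n$ observations. This is Anderson's estimate [1] for a single missing block, which we denote by $\hat\theta_{1B}$, following [2]. If $d_*=0$, it is simply $\hat\theta$.

**Corollary 5.1.** *Let the observations be i.i.d. with a positive density and finite fourth moments. Let the patterns be drawn as in Assumption 3.8 from any collection. Then the Gaussian MCPL estimate equals $\hat\theta_{1B}$ with probability tending to one as $N,M\to\infty$. If $d_*=0$, then with probability tending to one the complete-case estimate is the only safe estimate.*

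*Proof.* Assumption 3.8 holds when $\theta^*$ matches the mean and covariance of $P$. Apply Lemma 3.9 and Theorem 3.11(iii). □

### 5.2. Monotone Missing Data

For a monotone sample there is an exact criterion at every sample size. Let $D=d_0>d_1>\dots>d_L\ge1$. For $l=1,\dots,L$, group $l$ consists of $M_l\ge1$ observations of which exactly the first $d_l$ coordinates are visible.

Write $\tilde x=(1,x^T)^T$, and let $[\cdot]_l$ denote the leading subvector or square block of size $d_l+1$. Define
$$
\Omega=n\,\mathbb E_{\hat\theta_{1B}}\,\tilde x\tilde x^T,\qquad 
B_l=\sum_{i:\ \text{first }d_l\text{ coordinates visible}}[\tilde x_i]_l[\tilde x_i]_l^T.
$$
By construction, $[\Omega]_L=B_L$.

**Theorem 5.2.** *For a monotone sample, $\hat\theta_{1B}$ is the Gaussian MCPL estimate if and only if*
$$
[\Omega]_l\succeq B_l\qquad\text{for }l=1,\dots,L-1.\tag{5.1}
$$

*Proof.* Suppose first that $w^T(B_l-[\Omega]_l)w>0$ for some $l$ and $w$. Tilt $p_{\hat\theta_{1B}}$ by $\exp(u\langle w,[\tilde x]_l\rangle^2)$, which gives a Gaussian for small $u>0$. The exponent is known for the observations counted in $B_l$, and it is non-negative for all others. The change in $CPL$ is therefore at least
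$$
u\,w^TB_lw-n\log\mathbb E_{\hat\theta_{1B}}e^{u\langle w,[\tilde x]_l\rangle^2}
=u\,w^T(B_l-[\Omega]_l)w+O(u^2).
$$
This is positive for small $u$, so $\hat\theta_{1B}$ is not the maximizer.

Conversely, assume (5.1). We construct random completions whose total expected scatter matrix is $\Omega$.

The estimates $\hat\theta$ and $\hat\theta_{1B}$ share a regression $\tilde x=E_0[\tilde x]_L+(0,e)$, with residual covariance $\Sigma_c$. Since $B_0=N\,\mathbb E_{\hat\theta}\,\tilde x\tilde x^T$,
$$
Y_0:=\Omega-B_0=E_0(B_L-[B_0]_L)E_0^T+M\operatorname{diag}(0,\Sigma_c)\succeq0.
$$

Suppose that groups $1,\dots,l-1$ have been completed, and that subtracting their scatter from $Y_0$ leaves $Y_{l-1}\succeq0$. Let $O_l$ be the scatter of the visible vectors $[\tilde x_i]_l$ in group $l$. Then
$$
[Y_{l-1}]_l-O_l=[\Omega]_l-B_l\succeq0.
$$
The generalized Schur complement gives a decomposition
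$$
Y_{l-1}=E_l[Y_{l-1}]_lE_l^T+\operatorname{diag}(0,C_l),
$$
where the top block of $E_l$ is the identity and $C_l\succeq0$. Complete each visible vector $v$ of group $l$ to $E_lv$. The remainder is
$$
Y_l=E_l([\Omega]_l-B_l)E_l^T+\operatorname{diag}(0,C_l)\succeq0.
$$
At the last step $Y_L=\operatorname{diag}(0,C_L)$. We absorb this remainder by adding centered noise of covariance $C_L/M_L$ to the hidden part of each observation in group $L$.

A Gaussian log-likelihood is linear in the scatter matrix. Averaging over our completions therefore gives
$$
CPL(\theta)\le n\,\mathbb E_{\hat\theta_{1B}}\Delta_\theta\qquad\text{for all }\theta.
$$
The right-hand side is uniquely maximized at $\hat\theta_{1B}$. Equality holds there, because $\hat\theta_{1B}\in\mathcal F$. □

**Example 5.3.** Take the complete observations $(1,1,1)$, $(1,-1,-1)$, $(-1,1,-1)$ and $(-1,-1,1)$. Add the incomplete observations $(0,1,*)$, $(2,*,*)$ and $(-2,*,*)$. Then $\hat\theta_{1B}$ has mean zero and covariance $\operatorname{diag}(12/7,1,1)$, and
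$$
[\Omega]_1-B_1=\begin{pmatrix}2&0&-1\\0&8&0\\-1&0&2\end{pmatrix}\succ0.
$$
The MCPL estimate thus equals $\hat\theta_{1B}$ for this data-set and for all nearby ones.

Conjecture 6.6 of [2] states that the MCPL estimate has a strictly larger full-data likelihood than $\hat\theta_{1B}$. Example 5.3 disproves it on an open set of samples. Under the conditions of Corollary 5.1, it fails with probability tending to one.

## 6. Conclusions

### 6.1. On the Source of the Improvement

The guarantee of [2] does not depend on concavity or on a common exponential family. It depends on the existence of visible directions. In regular problems with overlapping classes, their number determines whether a safe improvement is possible in large samples. For a correct model, it also determines the limit law of the gain.

In those problems the MCPL gain comes, with probability tending to one, entirely from a better fit of the feature distribution. Every other safe estimate is within $O_P(1/N)$ of a model with the supervised posteriors, whereas the sampling error is of order $N^{-1/2}$. This limitation therefore belongs to safety for all labelings, and does not depend on the algorithm. It does not contradict the lower error rates reported in [10], which were obtained with very few labeled observations.

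### 6.2. Future Research

Our guarantees concern the likelihood on the full training set, and Theorem 3.11 keeps the dimension fixed. It would be useful to know how fast the dimension must grow with $N$ before the MCPL estimate leaves the fibre.

For non-exponential models with $\mathcal W\ne V_{\theta^*}$, or with a non-generic $\theta^*$, Step 3 of the proof still bounds the gain from above. Whether that bound is attained remains open.
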